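# One-Sided Best-of-Both-Worlds Algorithm for Combinatorial Semi-Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a combinatorial semi-bandit learner has to pay for the noise of the action it is compared with, and show that it does not. We give a horizon-free algorithm whose regret against each action $a$, for every action set and every adaptive adversary, is at most $1+\sum_{i:a_i=0}(\sqrt{2S_i\Lambda}+\Lambda)$. Here $S_i$ is the expected squared prediction error of base-arm $i$ over the rounds in which it is played, and $\Lambda=(1+o(1))\log T$. The base-arms of $a$ do not appear, and they may even have infinite variance. This inequality yields sharper variance-dependent, data-dependent and corruption-robust guarantees. On matroids with independent base-arms, the stochastic coefficient of $\log T$ is optimal up to an additive constant per suboptimal base-arm. We also prove that no base-arm outside $a$ can be omitted on size-invariant action sets, and that minimax-optimal algorithms cannot satisfy such a bound. The algorithm is follow-the-regularized-leader with a regularizer for which the stability term disappears.

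## 1 INTRODUCTION

In the combinatorial semi-bandit problem, a learner repeatedly selects an action $a(t)$ from a set $\mathcal A\subset\{0,1\}^d$, such as a route or a slate of advertisements. It pays $\langle \ell(t),a(t)\rangle$ and sees the losses $\ell_i(t)$ of the selected *base-arms* $i$. Its regret against an action $a$ is

$$R_T(a)=\mathbb E\Big[\sum_{t=1}^T\langle \ell(t),a(t)-a\rangle\Big].$$

We write $R_T=R_T(a^*)$ for an optimal action $a^*$. Table 1 lists the remaining notation.

Regret of order $\sqrt{mdT}$ is optimal against an adversary (Audibert et al., 2014), while logarithmic regret is possible for i.i.d. losses (Kveton et al., 2015). Best-of-both-worlds (BOBW) algorithms obtain both kinds of guarantee without being told the regime (Wei and Luo, 2018; Zimmert et al., 2019; Ito, 2021).

Tsuchiya et al. (2023) made these guarantees adaptive to variances. In the stochastic regime, their algorithm LBINFV has regret at most

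$$\Bigg(\sum_{i\in J^*}\max\Big\{\frac{4w\sigma_i^2}{\Delta_{i,\min}}+c\log\Big(1+\frac{w\sigma_i^2}{\Delta_{i,\min}}\Big),\,2(1+\epsilon)\Big\}+2(1+\epsilon)|I^*|\Bigg)\log T+O\Big(\sum_{i\in I^*}\frac{v\sqrt{\log T}}{\Delta'_{i,\min}}\Big)\tag{1}$$

up to smaller terms. The constants $v,w\in[2,2m]$ depend on the action set, and $c$ depends on a parameter $\epsilon>0$.

The coefficient of $\log T$ in (1) contains the variances of the suboptimal base-arms only. The noise of the optimal base-arms is paid for in the last term, which can be very large. Consider click-through instance (d) of that paper with Bernoulli losses. The explicit form of the last term (their Appendix B.2) exceeds $43{,}000\sqrt{\log T}$, whereas $\sum_{i\in J^*}4w\sigma_i^2/\Delta_{i,\min}\approx 317$. The last term therefore dominates the variance term for every $T\le10^{8000}$. The adversarial second-order and path-length bounds of LBINFV count the fluctuations of all base-arms alike.

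This suggests the following question.

> Can the regret against every action be controlled, in finite time and against an adversary, by the noise of the base-arms *outside* that action alone?

We call such a guarantee *one-sided*. The learner knows neither the comparator nor which base-arms are noisy. For example, suppose that the best route uses a highway with erratic travel times and that all other roads are predictable. A one-sided guarantee then gives logarithmic regret, however small the advantage of the highway is.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $m$ | Largest number of base-arms in an action |
| $I(a),\ J(a)$ | $\{i:a_i=1\}$ and $\{i:a_i=0\}$; $I^*=I(a^*)$, $J^*=J(a^*)$ |
| $k$ | $\lvert J^*\rvert$ |
| $\mu_i,\ \sigma_i^2$ | Mean and variance of base-arm $i$ |
| $\Delta_{i,\min},\ \Delta'_{i,\min}$ | Minimum of $\langle\mu,a-a^*\rangle$ over $a\ne a^*$ with $a_i=1$, resp. $a_i=0$ |
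| $N_i,\ P_i$ | $\sum_{t\le T}a_i(t)$ and its expectation |
| $L^*$ | $\min_{a\in\mathcal A}\mathbb E\sum_t\langle\ell(t),a\rangle$ |
| $Q_2(J)$ | $\sum_{i\in J}\mathbb E\sum_t(\ell_i(t)-\bar\ell_i)^2$, where $\bar\ell=T^{-1}\mathbb E\sum_t\ell(t)$ |
| $V_1(J)$ | $\sum_{i\in J}\mathbb E\sum_{t<T}\lvert\ell_i(t+1)-\ell_i(t)\rvert$ |
| $\kappa$ | Constant in Section 5; $\kappa\le w/2$, and $\kappa=1$ for matroids |
| $\Lambda$ | $\log(m^2T)+O(\log\log(55mT))$, defined in (7) |

**Contribution of This Study** We answer the question affirmatively with an algorithm that has no tuning parameter.

**Theorem 1 (Informal).** For every action $a$, the proposed algorithm satisfies

$$R_T(a)\le 1+\sum_{i\in J(a)}\big(\sqrt{2S_i\Lambda}+\Lambda\big),$$

where $S_i$ is its expected squared prediction error on base-arm $i$. In the stochastic regime, this gives

$$R_T\le\Big(\sum_{i\in J^*}\frac{2\kappa\sigma_i^2}{\Delta_{i,\min}}+5k\Big)\Lambda+2$$

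with no remainder term.

**Theorem 2 (Informal).** On size-invariant action sets, the noise of every base-arm outside $a$ must be paid for by any algorithm with $T^{1/2+o(1)}$ worst-case regret. Neither the logarithm nor the constant $2$ under the square root can be improved. LBINFV, and every algorithm with $O(\sqrt T)$ worst-case regret, suffers $T^{1/2-o(1)}$ regret on stochastic instances where the proposed algorithm has $O(\log T)$ regret.

**Table 2: Leading terms of regret upper bounds.** Here $\eta\in(0,1/2)$ is a step size and $\Delta$ is the smallest gap.

| Reference | Stochastic | Adversarial | Noise of $a^*$ is free |
|---|---|---|---|
| Kveton et al. (2015) | $534\sum_{i\in J^*}\frac{m}{\Delta_{i,\min}}\log T$ | none | not variance-adaptive |
| Zimmert et al. (2019) | $O(\frac{dm}{\Delta}\log T)$ | $O(\sqrt{dmT})$ | no |
| Tsuchiya et al. (2023), LS | $\sum_{i\in J^*}\frac{4w\sigma_i^2}{\Delta_{i,\min}}\log T$ | $\sqrt{4d\min\{L^*,mT-L^*,Q_2([d])\}\log T}$ | no |
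| Tsuchiya et al. (2023), GD | $\frac1{1-2\eta}\sum_{i\in J^*}\frac{4w\sigma_i^2}{\Delta_{i,\min}}\log T$ | $\sqrt{\frac{4d}{1-2\eta}\min\{L^*,mT-L^*,Q_2([d]),\frac{2V_1([d])}{\eta}\}\log T}$ | no |
| Proposed | $\sum_{i\in J^*}\frac{2\kappa\sigma_i^2}{\Delta_{i,\min}}\log T$ | $\sqrt{2k\min\{L^*,mT-L^*,Q_2(J^*),V_1(J^*)\}\log T}$ | yes |

The main new tool is the regularizer. An adaptive learning rate responds to a prediction error by scaling up a fixed function. We change the function itself, so that the change cancels the cost of importance weighting exactly and leaves the value at $x_i=1$ equal to zero.

## 2 RELATED WORK

BOBW bandit algorithms originate with Bubeck and Slivkins (2012). We use the self-bounding argument of Wei and Luo (2018) and Zimmert and Seldin (2021). Variance-dependent BOBW bounds are due to Ito et al. (2022) for multi-armed bandits and to Tsuchiya et al. (2023) for semi-bandits, and these are the closest results to ours. More recently, Zhang (2026) combined optimal first-order bandit regret with a BOBW guarantee, and Chen and Honda (2026) gave a polynomial-time BOBW algorithm for matroids. In purely stochastic multi-armed bandits, the bound for UCB-V is already free of the optimal arm's variance (Audibert et al., 2009). We know of no adversarial counterpart.

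Nearly constant regret against one comparator *designated in advance* is possible with full information (Even-Dar et al., 2008; Sani et al., 2014). Hu et al. (2026) obtain a BOBW semi-bandit version for a baseline that covers all base-arms. Our guarantee needs no designation and applies to all actions at once. Our first lower bound is in the spirit of the trade-offs of Even-Dar et al. (2008) and Lattimore (2015).

Several ingredients of our regularizer are known. The products $\prod_t(1+\lambda r_t)$ are those of Prod (Cesa-Bianchi et al., 2007), which Zimmert and Marinov (2024) studied under bandit feedback. Integrating over $\lambda$, and the form of our prior, come from Chernov and Vovk (2010) and Koolen and van Erven (2015). Passing from wealth to regret by convex duality is the principle of coin betting (Orabona and Pál, 2016).

Jin and Zhou (2026) explore arms at a rate inversely proportional to a mixture of likelihood ratios, which resembles our selection probabilities. They attain the Lai–Robbins constant in Gaussian bandits with a penalty linear in the corruption. Their result does not cover combinatorial actions or give $\sqrt T$ adversarial regret.

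BOBW algorithms for heavy-tailed bandits (Huang et al., 2022; Chen et al., 2025) allow signed losses but assume a moment of order greater than one for every arm. Our extension to unbounded losses requires nonnegativity, and assumes only bounded means on the comparator's base-arms.

## 3 PRELIMINARIES

### 3.1 Combinatorial Semi-Bandits

We assume that each base-arm belongs to some action and is missing from some action. Other base-arms can be deleted without changing the regret. We also assume $T\ge m$. Let $\mathcal X=\mathrm{conv}(\mathcal A)$. The action set is *size-invariant* if all actions contain $m$ base-arms. It is a *matroid* if its elements are the bases of a matroid.

### 3.2 Considered Regimes

In every regime, the environment may use all past losses and actions. Conditionally on this past, the learner's draw of $a(t)$ is independent of the environment's choices in round $t$. Losses lie in $[0,1]^d$ unless stated otherwise.

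In the *adversarial regime* there is no further assumption, and $a^*$ is an action attaining $L^*$.

In the *stochastic regime* the loss vectors are i.i.d. with mean $\mu$, and their coordinates may be dependent. In the *stochastic regime with adversarial corruptions*, i.i.d. vectors $\ell'(t)$ with mean $\mu$ are replaced by $\ell(t)$, and $C=\mathbb E\sum_t\|\ell(t)-\ell'(t)\|_\infty$. In these two regimes $a^*$ minimizes $\langle\mu,a\rangle$, and $\sigma_i^2$ refers to the uncorrupted losses.

By *unbounded losses* we mean that $\ell_i(t)\in[0,1]$ is relaxed to $\ell_i(t)\ge0$ and $\mathbb E[\ell_i(t)]\le1$.

### 3.3 Optimistic Follow-the-Regularized-Leader

Let $h(t)\in[0,1]^d$ be a prediction of $\ell(t)$ based on past observations. Optimistic follow-the-regularized-leader (Rakhlin and Sridharan, 2013) computes

$$x(t)=\operatorname*{arg\,min}_{x\in\mathcal X}\big\{\langle \widehat L(t-1)+h(t),x\rangle+\psi_t(x)\big\},\qquad \widehat L(t)=\sum_{s\le t}\widehat\ell(s),\tag{2}$$

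and draws $a(t)$ with conditional mean $x(t)$. We use the usual estimator

$$\widehat\ell_i(t)=h_i(t)+\frac{r_i(t)}{x_i(t)},\qquad r_i(t)=a_i(t)\big(\ell_i(t)-h_i(t)\big)\ge-1.\tag{3}$$

It is integrable and conditionally unbiased, also for unbounded losses.

## 4 PROPOSED ALGORITHM

It remains to choose $\psi_t$ and $h(t)$. Let $g(z)=z-\log(1+z)$, which is convex and nonnegative on $(-1,\infty)$. For $\lambda\in(0,1)$ and $y\in\mathbb R$, define

$$G_{t,i}(\lambda)=\sum_{s<t}g(\lambda r_i(s)),\qquad W_{t,i}(y)=\int_0^1e^{\lambda y-G_{t,i}(\lambda)}\,\pi(d\lambda),\qquad \pi(d\lambda)=\frac{d\lambda}{m\lambda\log^2(e/\lambda)}.\tag{4}$$

The measure $\pi$ has total mass $1/m$. Our regularizer is

$$\psi_t(x)=\sum_{i=1}^d\varphi_{t,i}(x_i),\qquad \varphi_{t,i}(z)=\sup_{y\in\mathbb R}\big\{(1-z)y-zW_{t,i}(y)\big\}.\tag{5}$$

**Lemma 1.** *The function $\varphi_{t,i}$ is convex, and $\varphi_{t,i}(1)=0$. For $z\in(0,1)$, the supremum in (5) is attained at the unique $y$ with $1+W'_{t,i}(y)=1/z$, and $\varphi'_{t,i}(z)=-y-W_{t,i}(y)$. The minimizer in (2) exists, is unique, and lies in $(0,1)^d$.*

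For intuition, replace $\pi$ by a mass $1/m$ at a single point $\lambda$. Then

$$\varphi_{t,i}(z)=\frac{1-z}{\lambda}\Big(G_{t,i}(\lambda)+\log\frac{m(1-z)}{\lambda z}-1\Big).$$

Like the regularizer of LBINFV, this contains a logarithmic barrier at $0$ and the entropy of $1-z$. However, prediction errors enter only through $(1-z)G_{t,i}(\lambda)/\lambda$. This term encourages playing a noisy base-arm and costs nothing to a comparator that contains it. Integrating over $\lambda$ takes the place of tuning a learning rate.

We now specify the predictions. Fix $i$, let $o_0=1/2$, and let $o_1,o_2,\dots$ be the successive observed values of $\min\{\ell_i(t),1\}$. Two forecasts of $o_n$ are

$$f_n^{(1)}=\frac1n\sum_{j=0}^{n-1}o_j,\qquad f_n^{(2)}=o_{n-1}.$$

The first is the least-squares forecast of Ito et al. (2022). After $n-1$ observations, $h_i(t)$ is the weighted average of these two forecasts, with the weight of $f_n^{(b)}$ proportional to $\exp\big(-\frac12\sum_{j=1}^{n-1}(o_j-f_j^{(b)})^2\big)$.

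> **Algorithm 1**
>
> **input:** action set $\mathcal A$
>
> **for** $t=1,2,\dots$ **do**
> 1. Solve (2) with the regularizer (5) to obtain $x(t)$.
> 2. Play a random action $a(t)$ with mean $x(t)$, and observe the losses of its base-arms.
> 3. Update $\widehat L$ by (3), the functions $W_{t,i}$ by (4), and the predictions.

## 5 REGRET ANALYSIS

In the stochastic regimes, we distribute the gaps among the suboptimal base-arms in the most favorable way. With the convention $0/0=0$, let

$$D=\Big\{\delta\in\mathbb R_{\ge0}^{J^*}:\sum_{i\in J^*}\delta_ia_i\le\langle\mu,a-a^*\rangle\ \text{ for all }a\in\mathcal A\Big\},\qquad H=\inf_{\delta\in D}\sum_{i\in J^*}\frac{\sigma_i^2}{\delta_i}.\tag{6}$$

The optimal base-arms affect $H$ only through their means.

Let $\kappa$ be the maximum of $|I(b)\setminus I^*|$ over the vertices $b$ of $\mathcal X$ adjacent to $a^*$. Clearly $\kappa\le\min\{m,k\}$. For matroids $\kappa=1$, because adjacent bases differ by one exchange (Gelfand et al., 1987). Hence $\kappa\le w/2$ for the constant $w$ in (1), which equals $2$ for matroids and $2\min\{m,k\}$ otherwise.

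**Lemma 2.** *If $a^*$ is the unique optimal action, then $(\Delta_{i,\min}/\kappa)_{i\in J^*}\in D$. Consequently $H\le\kappa\sum_{i\in J^*}\sigma_i^2/\Delta_{i,\min}$.*

Finally, set

$$\Gamma_T=40m^2T\log^2(55mT),\qquad \Lambda=1+\log(2\Gamma_T\log\Gamma_T).\tag{7}$$

### 5.1 Regret Upper Bounds

**Theorem 3 (Formal version of Theorem 1, general bound).** Run Algorithm 1 with any predictions $h(t)\in[0,1]^d$, and allow unbounded losses. For every $a\in\mathcal A$,

$$R_T(a)\le1+\sum_{i\in J(a)}\ \inf_{\lambda\in(0,1)}\frac{\Lambda+\mathbb E[G_{T+1,i}(\lambda)]}{\lambda}.\tag{8}$$

In particular, with $S_i=\mathbb E\sum_{t\le T}r_i(t)^2$,

$$R_T(a)\le1+\sum_{i\in J(a)}\big(\sqrt{2S_i\Lambda}+\Lambda\big).\tag{9}$$

For the predictions of Section 4, the relevant measure of noise is

$$U_i=\min\Big\{\min_{c\in[0,1]}\mathbb E\sum_{t\le T}a_i(t)(\ell_i(t)-c)^2,\ \ V_1(\{i\})\Big\}.$$

**Theorem 4 (Formal version of Theorem 1, three regimes).** For losses in $[0,1]^d$ and every $a\in\mathcal A$, Algorithm 1 satisfies

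$$R_T(a)\le\sum_{i\in J(a)}\sqrt{2U_i\Lambda}+\tfrac52|J(a)|\Lambda+1.\tag{10}$$

In the stochastic regime,

$$R_T\le(2H+5k)\Lambda+2=:\mathcal R.\tag{11}$$

If in addition $a^*$ is unique, then

$$\limsup_{T\to\infty}\frac{R_T}{\log T}\le H+k+\sqrt{H^2+2Hk}\le2H+2k.\tag{12}$$

In the adversarial regime,

$$R_T\le\sqrt{2k\Lambda\min\{L^*,\,mT-L^*,\,Q_2(J^*),\,V_1(J^*)\}}+7k\Lambda+2.\tag{13}$$

In the stochastic regime with adversarial corruptions, $R_T\le\mathcal R+4\sqrt{Cm\mathcal R}$.

The same algorithm handles heavy tails without knowing any moment.

**Theorem 5.** Allow unbounded losses and fix $a\in\mathcal A$. Suppose that for each $i\in J(a)$ there are $p_i\in(1,2]$ and $M_i\ge1$ such that $\mathbb E[\ell_i(t)^{p_i}\mid\text{past}]\le M_i$ for all $t$. Then

$$R_T(a)\le1+2\sum_{i\in J(a)}\Big((2M_iP_i)^{1/p_i}\Lambda^{1-1/p_i}+\Lambda\Big).$$

If the losses are i.i.d. and $a=a^*$, then for every $\delta\in D\cap(0,1]^{J^*}$,

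$$R_T\le2+2\Lambda\sum_{i\in J^*}(4M_i/\delta_i)^{1/(p_i-1)}.$$

### 5.2 Regret Lower Bounds

Let $\mathcal A$ be size-invariant and fix any base-arm $i$. For $|\theta|\le1/4$, let $\mathcal D_\theta$ be the stochastic instance in which $\ell_i$ is Bernoulli with mean $1/2+\theta$ and all other losses equal $1/2$. When $\theta<0$, the optimal actions are those containing $i$. When $\theta>0$, they are those not containing $i$. For a given algorithm and horizon, put

$$R^{\rm in}=\sup_{-1/4\le\theta<0}R_T,\qquad R^{\rm out}=\sup_{0<\theta\le1/4}R_T.$$

By (10), Algorithm 1 has $R^{\rm in}=O(\log T)$ and $R^{\rm out}=O(\sqrt{T\log T})$ for fixed $\mathcal A$.

**Theorem 6 (Formal version of Theorem 2, trade-off).** Consider any algorithm, which may know $T$. If $R^{\rm out}\le B$ for some $B\in[1,T/16]$, then

$$R^{\rm in}\ge\frac B2\exp(-72B^2/T).$$

If also $72B^2\le T$, then $R^{\rm in}\ge T/(400B)$.

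By the second inequality, every algorithm with $T^{1/2+o(1)}$ worst-case regret has $R^{\rm out}\ge T^{1/2-o(1)}$. Together with Theorem 4, this settles the question on every size-invariant action set: *the noise of base-arm $i$ must be paid for against $a$ exactly when $a_i=0$.*

The first inequality, applied with $B=\max\{R^{\rm out},\sqrt T\}$, shows that

$$R^{\rm out}=o(\sqrt{T\log T})\quad\Longrightarrow\quad R^{\rm in}\ge T^{1/2-o(1)}.\tag{14}$$

Thus the logarithm under the square root is necessary for a one-sided guarantee.

**Theorem 7 (Formal version of Theorem 2, constant).** Let $\mathcal A$ be a matroid, and let $\mathcal P$ be the class of product distributions on $[0,1]^d$ with pairwise distinct means. If an algorithm has $R_T\le T^{o(1)}$ on every member of $\mathcal P$, then on every member of $\mathcal P$,

$$\liminf_{T\to\infty}\frac{R_T}{\log T}\ge\sum_{i\in J^*}\frac{2\sigma_i^2}{\Delta_{i,\min}}-2k\ge2H-2k.$$

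So (12) is within $4k$ of the optimal coefficient on each such instance. The constant $2$ under the square root in (10) is also optimal. A constant $c<2$ would give the coefficient $cH+O(k)$ by the proof of (11), and this contradicts Theorem 7 when $H$ is large.

The factor $\kappa$ cannot be improved in general. As in Kveton et al. (2015), replace each matroid element by $n$ copies that are selected together and have identical losses. This is the same learning problem with regret multiplied by $n$. Now $\kappa=n$, and both $\kappa\sum_{i\in J^*}\sigma_i^2/\Delta_{i,\min}$ and $k$ are multiplied by $n$.

### 5.3 Comparison with Existing Regret Bounds

Bound (11) has neither of the two terms of (1) that involve $I^*$. On the click-through instance of Section 1, it is at most $95\Lambda+2$.

The coefficient of $\sigma_i^2/\Delta_{i,\min}$ falls from $4w$ to $2\kappa\le w$. For matroids it falls from $8$ to $2$, and for multi-armed bandits it halves the constant $4$ of Ito et al. (2022). Since $\sigma_i^2\le1/4$, the constant $534$ of Kveton et al. (2015) becomes $1/2$, up to the additive $2k$ in (12).

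The coefficient in (12) is smaller than that in (1) on every instance. Indeed, $f(H,k)=H+k+\sqrt{H^2+2Hk}$ is increasing and homogeneous, and $f(1,4)=8$. Therefore

$$f(H,k)\le\max\{8H,2k\}\le\sum_{i\in J^*}\max\{4w\sigma_i^2/\Delta_{i,\min},\,2\}.$$

In the adversarial regime, (13) replaces $4d$ by $2k$ and restricts $Q_2$ and $V_1$ to $J^*$. The path-length bound no longer worsens the stochastic constant.

A better analysis of the earlier algorithms could not make them one-sided. For algorithms with $O(\sqrt T)$ worst-case regret, this follows from (14).

For LBINFV, take the two-armed case of $\mathcal D_\theta$ and put $\gamma=\log T$. Lemma 3 of Tsuchiya et al. (2023) gives $R_T=O\big(\gamma+\sum_j(\gamma\,\mathbb E\sum_t\alpha_j(t))^{1/2}\big)$, where the $\alpha_j(t)$ are the increments that define their learning rates. Their Lemma 6 gives $\mathbb E[\alpha_j(t)]\le2/\sqrt\gamma$ for every $j$. Hence $R^{\rm out}=O(\sqrt T(\log T)^{1/4})$, and (14) yields $R^{\rm in}\ge T^{1/2-o(1)}$.

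### 5.4 Key Technique and Analysis

The following pathwise inequality has no stability term.

**Lemma 3.** *For every $u\in\mathcal X$,*

$$\sum_{t=1}^T\langle\widehat\ell(t),x(t)-u\rangle\le1+\psi_{T+1}(u).$$

*Proof.* Since $e^{\lambda r-g(\lambda r)}=1+\lambda r$, definition (4) gives the identity

$$W_{t+1,i}\big(y+r_i(t)\big)=W_{t,i}(y)+r_i(t)W'_{t,i}(y)\qquad(y\in\mathbb R).\tag{15}$$

Let $y_i$ attain the supremum defining $\varphi_{t,i}(x_i(t))$. Evaluate the supremum defining $\varphi_{t+1,i}(u_i)$ at $y_i+r_i(t)$. By (15) and Lemma 1,

$$\begin{aligned}\varphi_{t+1,i}(u_i)&\ge(1-u_i)y_i-u_iW_{t,i}(y_i)+r_i(t)\big(1-u_i(1+W'_{t,i}(y_i))\big)\\&=\varphi_{t,i}(x_i(t))+\varphi'_{t,i}(x_i(t))\,(u_i-x_i(t))+\frac{r_i(t)}{x_i(t)}\,(x_i(t)-u_i).\end{aligned}$$

First-order optimality in (2) states that

$$\langle\nabla\psi_t(x(t)),u-x(t)\rangle\ge\langle\widehat L(t-1)+h(t),x(t)-u\rangle.$$

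Summing the previous display over $i$ and using (3), we obtain

$$\psi_{t+1}(u)\ge\psi_t(x(t))+\langle\widehat L(t),x(t)-u\rangle.$$

With $F_t(x)=\langle\widehat L(t-1),x\rangle+\psi_t(x)$, this reads

$$F_{t+1}(u)\ge F_t(x(t))+\langle\widehat\ell(t),x(t)\rangle\qquad(u\in\mathcal X).$$

Apply it at $x(t+1)$ for $t<T$ and at $u$ for $t=T$. Telescoping bounds the sum in the lemma by $\psi_{T+1}(u)-\psi_1(x(1))$. Taking $y=0$ in (5) shows that $\psi_1(x(1))\ge-\|x(1)\|_1/m\ge-1$. □

To prove Theorem 3, we take $u$ close to $a$. A coordinate near $1$ contributes almost nothing, because $\varphi_{T+1,i}(1)=0$ whatever was observed. A coordinate near $0$ contributes about $(G_{T+1,i}(\lambda)+\log T)/\lambda$ for the best $\lambda$. Appendix A makes both statements precise.

## 6 CONCLUSION AND FUTURE WORK

A semi-bandit learner need not pay for the noise of its comparator, in either regime. On size-invariant action sets it must pay for the noise of every other base-arm. Our algorithm achieves this with the optimal leading constant, at a necessary cost of $\sqrt{\log T}$ in the worst case.

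Three limitations remain. Our results concern regret only, and we have not studied the numerical cost of the convex program (2) or the integrals (4). If there are several optimal actions, $H$ may be infinite, and (11) is then vacuous. Finally, $H$ ignores correlations, so we do not claim instance optimality beyond the cases of Section 5.2.

# Supplementary Materials

## A COMMON ANALYSIS

We use the following inequality several times. For $\lambda\in(0,1)$ and $r\ge-1$,

$$g(\lambda r)=\int_0^{\lambda r}\frac{s}{1+s}\,ds\le\frac{\lambda^2r^2}{2(1-\lambda)}.\tag{16}$$

### A.1 Proof of Lemma 1

Drop the indices. The function $W$ integrates $e^{\lambda y}$ against a finite nonzero measure on $(0,1)$. It is therefore smooth, with $W,W',W''>0$. Both $W$ and $W'$ tend to $0$ as $y\to-\infty$ and to $\infty$ as $y\to\infty$.

As a supremum of affine functions, $\varphi$ is convex and lower semicontinuous. Moreover $\varphi(0)=\infty$ and $\varphi(1)=-\inf W=0$.

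For $z\in(0,1)$, the objective in (5) is strictly concave in $y$, and its maximizer $y(z)$ solves $W'(y)=(1-z)/z$. The function $y(z)$ is smooth and strictly decreasing, and tends to $-\infty$ as $z\uparrow1$. Differentiation gives $\varphi'(z)=-y(z)-W(y(z))$. This derivative is strictly increasing and tends to $\infty$ as $z\uparrow1$.

The average $\bar x$ of all actions lies in $(0,1)^d$. Hence the minimum in (2) is finite, and by compactness it is attained at a point $x$ with positive coordinates. Convexity gives $(\varphi(1)-\varphi(z))/(1-z)\ge\varphi'(z)\to\infty$. So if some $x_i$ were $1$, the directional derivative of the objective towards $\bar x$ would be $-\infty$, which is impossible at a minimizer. Uniqueness follows from strict convexity on $(0,1)^d$. □

### A.2 Bounding the Regularizer

**Lemma 4.** *Let $\lambda\in(0,1)$, $0<z\le u\le1$, and $\Gamma\ge2m\log^2(2e/\lambda)/(z\lambda)$. Then*

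$$\varphi_{t,i}(u)\le\frac{1-u}{\lambda}\big(G_{t,i}(\lambda)+\log(2\Gamma\log\Gamma)\big).$$

*Proof.* Drop the indices and put $q_0=\log(2\Gamma\log\Gamma)$. Since $\Gamma\ge5$, we have $2\le q_0\le2\log\Gamma$, and hence $e^{q_0}/q_0\ge\Gamma$.

Fix $y$ and let $q=\lambda y-G(\lambda)$. Because $u\ge z(1-u)$ and $W>0$,

$$(1-u)y-uW(y)\le(1-u)\big(y-zW(y)\big)=\frac{1-u}{\lambda}\big(G(\lambda)+q-z\lambda W(y)\big).$$

It suffices to prove $z\lambda W(y)\ge q-q_0$. This is clear if $q\le q_0$, so assume $q>q_0$.

The function $G$ is convex with $G(0)=0$. For $\lambda'\in[\lambda(1-1/q),\lambda]$ we therefore have

$$\lambda'y-G(\lambda')\ge(\lambda'/\lambda)\,q\ge q-1.$$

This interval has length $\lambda/q$ and lies in $[\lambda/2,\lambda]$. On it, the density of $\pi$ is at least $1/(m\lambda\log^2(2e/\lambda))$. Consequently

$$z\lambda W(y)\ge\frac{z\lambda\,e^{q-1}}{mq\log^2(2e/\lambda)}\ge\frac{2}{e\Gamma}\cdot\frac{e^q}{q}.$$

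The derivative of $q-\log q$ is at least $1/2$ for $q\ge2$, and $e^s\ge es$ for all $s$. Thus

$$\frac{e^q}{q}\ge\frac{e^{q_0}}{q_0}\,e^{(q-q_0)/2}\ge\frac{e\Gamma}{2}(q-q_0).$$

The last two displays give the claim. □

### A.3 Proof of Theorem 3

Write $J=J(a)$ and $G_i=G_{T+1,i}$. Fix deterministic numbers $\lambda_i\in(0,1)$ for $i\in J$, and put

$$z_i=\frac1{20mT\lambda_i},\qquad\zeta=\sum_{i\in J}z_i.$$

We prove (8) with each infimum replaced by its value at $\lambda_i$.

If $\zeta>1/2$, then $\sum_{i\in J}\Lambda/\lambda_i>10mT\ge R_T(a)$, and there is nothing to prove. Assume $\zeta\le1/2$. For each $i\in J$, choose an action $b^{(i)}$ containing $i$, and let

$$u=(1-\zeta)a+\sum_{i\in J}z_ib^{(i)}\in\mathcal X.$$

The losses are nonnegative with means at most one, so $\mathbb E\sum_t\langle\ell(t),u-a\rangle\le\zeta mT$. Since $u$ is deterministic, unbiasedness and Lemma 3 give

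$$R_T(a)\le1+\zeta mT+\sum_{i=1}^d\mathbb E[\varphi_{T+1,i}(u_i)].\tag{17}$$

**Base-arms outside the comparator** Let $i\in J$. Then $u_i\ge z_i$, and $z_i\le1/2$ implies $2e/\lambda_i\le20emT\le55mT$. Hence

$$\frac{2m\log^2(2e/\lambda_i)}{z_i\lambda_i}\le40m^2T\log^2(55mT)=\Gamma_T.$$

Lemma 4 yields $\varphi_{T+1,i}(u_i)\le(G_i(\lambda_i)+\Lambda-1)/\lambda_i$.

**Base-arms inside the comparator** Let $i\in I(a)$. Then $u_i\ge1-\zeta\ge1/2$. Apply Lemma 4 with $\lambda=z=1/2$ and $\Gamma=46m\ge8m\log^2(4e)$. Since $\log(2\Gamma\log\Gamma)\le2\log(46m)\le8m$, we get

$$\varphi_{T+1,i}(u_i)\le2\zeta\big(G_i(1/2)+8m\big).$$

We have $g(r/2)\le r/2$ for $r\ge0$, and $g(r/2)\le1/2$ for $r\in[-1,0]$. Thus $g(r_i(t)/2)\le(\ell_i(t)+1)/2$, and $\mathbb E[G_i(1/2)]\le T$. Because $m\le T$, the base-arms of $a$ contribute at most $18\zeta mT$ to (17) in total.

**Combining the two bounds** Since $19\zeta mT\le\sum_{i\in J}1/\lambda_i$, inequality (17) becomes

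$$R_T(a)\le1+\sum_{i\in J}\frac{\Lambda+\mathbb E[G_i(\lambda_i)]}{\lambda_i}.$$

This proves (8). To obtain (9), write $1/\lambda=1+s$ with $s>0$. By (16), the $i$-th term of (8) is at most $\inf_{s>0}\{\Lambda(1+s)+S_i/(2s)\}=\Lambda+\sqrt{2S_i\Lambda}$. □

### A.4 Proof of Lemma 2

Since $a^*_i=0$ on $J^*$, the constraint in (6) is a homogeneous linear inequality in $a-a^*$. Every such vector is a nonnegative combination of the edge directions of $\mathcal X$ at $a^*$. It is therefore enough to check the constraint at each neighbor $b$ of $a^*$. For $\delta_i=\Delta_{i,\min}/\kappa$, its left-hand side has at most $\kappa$ nonzero terms, each at most $\langle\mu,b-a^*\rangle/\kappa$. □

## B PROOFS OF THEOREMS 4 AND 5

### B.1 Preliminaries

**Lemma 5.** *For losses in $[0,1]^d$, we have $S_i\le U_i+\rho_i$, where $\rho_i=2+\log(1+P_i)\le\Lambda$.*

*Proof.* Write $N=N_i$, and let $E_b=\sum_{n=1}^N(o_n-f_n^{(b)})^2$ for $b=1,2$.

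We first use the standard exponential-weights argument. The map $f\mapsto\exp(-(o-f)^2/2)$ is concave on $[0,1]$ for each $o\in[0,1]$. By Jensen's inequality, an observation in round $t$ multiplies the sum of the two unnormalized weights by at most $\exp(-r_i(t)^2/2)$. This sum starts at $2$ and ends at $e^{-E_1/2}+e^{-E_2/2}$. Hence

$$\sum_{t\le T}r_i(t)^2\le\min\{E_1,E_2\}+2\log2.$$

The updating formula for a sum of squares about the mean gives

$$\min_c\sum_{n=0}^N(o_n-c)^2=\sum_{n=1}^N\frac n{n+1}(o_n-f_n^{(1)})^2.$$

Since $\sum_{n=1}^N1/(n+1)\le\log(1+N)$, for each $c\in[0,1]$ we obtain

$$E_1\le\sum_{t\le T}a_i(t)(\ell_i(t)-c)^2+\tfrac14+\log(1+N).$$

The triangle inequality gives $E_2\le\frac14+\sum_{t<T}|\ell_i(t+1)-\ell_i(t)|$.

Now take expectations, using Jensen's inequality and $\frac14+2\log2<2$. The bound $\rho_i\le\Lambda$ follows from $P_i\le T$ and (7). □

Combining (9) with Lemma 5 gives

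$$R_T(a)\le\sum_{i\in J(a)}\sqrt{2U_i\Lambda}+Z,\qquad Z:=1+\sum_{i\in J(a)}\big(\Lambda+\sqrt{2\rho_i\Lambda}\big)\le1+\tfrac52|J(a)|\Lambda.\tag{18}$$

This proves (10). In B.2–B.4 we take $a=a^*$.

We also use the following consequence of the quadratic formula. For $R,X,Y\ge0$,

$$R\le\sqrt{2XR}+Y\quad\Longrightarrow\quad R\le X+Y+\sqrt{X^2+2XY}\le2X+2Y.\tag{19}$$

### B.2 Proof for the Stochastic Regime

We may assume $H<\infty$. Taking $c=\mu_i$ gives $U_i\le\sigma_i^2P_i$. Every $\delta\in D$ satisfies $\sum_{i\in J^*}\delta_iP_i\le R_T$. By the Cauchy–Schwarz inequality and an infimum over $\delta$,

$$\sum_{i\in J^*}\sigma_i\sqrt{P_i}\le\sqrt{HR_T}.$$

Thus (18) gives $R_T\le\sqrt{2\Lambda HR_T}+Z$, and (19) proves (11).

If $a^*$ is unique, then $H<\infty$ by Lemma 2, and $P_i\le R_T/\Delta_{i,\min}=O(\log T)$ for $i\in J^*$. Hence $\rho_i=O(\log\log T)$ and $Z=(k+o(1))\log T$. Since $\Lambda/\log T\to1$, the first conclusion of (19) proves (12). □

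### B.3 Proof for the Stochastic Regime with Adversarial Corruptions

We may assume $R_T\ge0$ and $H<\infty$. Put $C_i=\mathbb E\sum_ta_i(t)(\ell_i(t)-\ell'_i(t))^2$, so that $\sum_iC_i\le mC$. Minkowski's inequality gives $\sqrt{U_i}\le\sigma_i\sqrt{P_i}+\sqrt{C_i}$.

Since $\|a(t)-a^*\|_1\le2m$, every $\delta\in D$ satisfies

$$\sum_{i\in J^*}\delta_iP_i\le\mathbb E\sum_t\langle\ell'(t),a(t)-a^*\rangle\le R_T+2mC.$$

By (18) and the Cauchy–Schwarz inequality,

$$\begin{aligned}R_T&\le\sqrt{2\Lambda H(R_T+2mC)}+\sqrt{2\Lambda kmC}+Z\\&\le\sqrt{2\Lambda HR_T}+2\sqrt{(2H+k)\Lambda mC}+Z.\end{aligned}$$

Now (19) yields $R_T\le\mathcal R+4\sqrt{Cm\mathcal R}$. □

### B.4 Proof for the Adversarial Regime

We may assume $R_T\ge0$. Put $K=2k\Lambda$ and $U=\sum_{i\in J^*}U_i$. Then (18) gives $R_T\le\sqrt{KU}+Z$.

By definition, $U\le V_1(J^*)$. Taking $c=\bar\ell_i$ gives $U\le Q_2(J^*)$. Taking $c=1$ gives

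$$U\le\mathbb E\sum_t\sum_ia_i(t)(1-\ell_i(t))\le mT-L^*-R_T\le mT-L^*.$$

These prove three of the four bounds in (13).

Taking $c=0$ gives $U\le L^*+R_T$. If $s=R_T-Z$ is positive, then $s^2\le K(L^*+Z+s)$. Hence

$$s\le K+\sqrt{K(L^*+Z)}\le\sqrt{KL^*}+\tfrac32K+\tfrac12Z.$$

In either case, $R_T\le\sqrt{KL^*}+\frac32(K+Z)\le\sqrt{KL^*}+7k\Lambda+2$. □

### B.5 Proof of Theorem 5

For $p\in(1,2]$ and $z\ge-1/2$ we have $g(z)\le|z|^p$. Indeed, $g(z)\le z^2$ on $[-1/2,1]$ by (16), and $g(z)\le z$ for $z\ge1$. Also $|r_i(t)|^{p_i}\le a_i(t)(1+\ell_i(t)^{p_i})$. Thus (8) gives, for any $\lambda_i\in(0,1/2]$,

$$R_T(a)\le1+\sum_{i\in J(a)}\Big(\frac\Lambda{\lambda_i}+2M_iP_i\lambda_i^{p_i-1}\Big).$$

The choice $1/\lambda_i=2+(2M_iP_i/\Lambda)^{1/p_i}$ proves the first claim.

For the second claim, take $\lambda_i=(\delta_i/(4M_i))^{1/(p_i-1)}\le1/4$. The terms containing $P_i$ then sum to $\frac12\sum_i\delta_iP_i\le R_T/2$. Rearranging completes the proof. □

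## C PROOFS OF THEOREMS 6 AND 7

Both proofs use the change-of-measure method of Lai and Robbins (1985). Consider two product distributions that differ only in their $i$-th marginals $\nu$ and $\nu'$. Let $\mathbb P$ and $\mathbb P'$ be the resulting laws of the interaction, and let $\mathcal E=\{N_i\le T/2\}$. The chain rule and the data-processing inequality (see Garivier et al., 2019) give

$$\mathbb E[N_i]\,\mathrm{KL}(\nu,\nu')\ge\mathbb P(\mathcal E)\log\frac1{\mathbb P'(\mathcal E)}-\log2.\tag{20}$$

### C.1 Proof of Theorem 6

Fix $\theta\in[4B/T,1/4]$, and let $\mathbb P$ and $\mathbb P'$ correspond to $\mathcal D_\theta$ and $\mathcal D_{-\theta}$. The regrets under these instances are $\theta\,\mathbb E[N_i]$ and $\theta\,\mathbb E'[T-N_i]$, respectively. Hence $\mathbb E[N_i]\le B/\theta\le T/4$, and Markov's inequality gives $\mathbb P(\mathcal E)\ge1/2$. Moreover,

$$\mathrm{KL}(\nu,\nu')=2\theta\log\frac{1+2\theta}{1-2\theta}\le(8\log3)\theta^2\le9\theta^2.$$

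By (20), $\mathbb P'(\mathcal E)\ge\frac14e^{-18\theta B}$. Therefore

$$R^{\rm in}\ge\frac{\theta T}2\,\mathbb P'(\mathcal E)\ge\frac{\theta T}8e^{-18\theta B}.$$

The choice $\theta=4B/T$ proves the first inequality. If $72B^2\le T$, then $\theta=1/(18B)$ is admissible and gives $R^{\rm in}\ge T/(144eB)\ge T/(400B)$. □

### C.2 Proof of Theorem 7

Distinct means make the optimal basis unique. Fix $i\in J^*$ and write $\Delta_i=\Delta_{i,\min}$. We claim that

$$\liminf_{T\to\infty}\frac{\Delta_iP_i}{\log T}\ge\frac{2\sigma_i^2}{\Delta_i}-2.\tag{21}$$

This is trivial if $\Delta_i\ge\sigma_i^2$. Otherwise take $\eta\in(\Delta_i/\sigma_i^2,1)$. Let $\nu$ be the law of $\ell_i$, and let $\nu'$ have density $1-\eta(\ell_i-\mu_i)>0$ with respect to $\nu$. The mean of $\nu'$ is $\mu_i-\eta\sigma_i^2$, so the modified instance belongs to $\mathcal P$ for all but finitely many $\eta$. Consider only such $\eta$. By (16),

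$$\mathrm{KL}(\nu,\nu')=\mathbb E\big[g(\eta(\mu_i-\ell_i))\big]\le\frac{\eta^2\sigma_i^2}{2(1-\eta)}.$$

In the original instance, each action containing $i$ has gap at least $\Delta_i$. In the modified instance, each action not containing $i$ has gap at least $\eta\sigma_i^2-\Delta_i>0$. The assumption on the algorithm and Markov's inequality therefore give $\mathbb P(\mathcal E)\to1$ and $\mathbb P'(\mathcal E)\le T^{-1+o(1)}$. By (20),

$$\liminf_{T\to\infty}\frac{P_i}{\log T}\ge\frac{2(1-\eta)}{\eta^2\sigma_i^2}.$$

Letting $\eta\downarrow\Delta_i/\sigma_i^2$ proves (21).

Finally, Lemma 2 with $\kappa=1$ gives $R_T\ge\sum_{i\in J^*}\Delta_iP_i$ and $H\le\sum_{i\in J^*}\sigma_i^2/\Delta_i$. Summing (21) over $i\in J^*$ proves the theorem. □
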